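# Subspace Recovery in Time $d\log d$ for Continuous-Time Stochastic Gradient Descent via Temporal Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stochastic Gradient Descent in Continuous Time (SGDCT) when the input is a stationary Ornstein–Uhlenbeck process in $\mathbb R^d$. The unknown drift, observed in white noise, is a bounded measurable function (the link) of a fixed number of hidden linear coordinates. We prove that, for every such link, SGDCT with the square loss recovers the hidden subspace in time of order $d\log d$. With independent inputs, low-degree methods need an arbitrarily large power of $d$. The model is a two-layer network with an orthonormal first layer, a normalization layer and weight decay on the output layer; its hyperparameters must be large or small enough in terms of the link. The time $d\log d$ is sharp for this algorithm in the range of learning rates considered. After it, a decaying learning rate gives squared error of order $d/t$, which is minimax for Lipschitz links. From a uniformly random start, the error satisfies a central limit theorem with Wasserstein rate $d^{-1/2}+d\log d/t$. For sufficiently wide sigmoid networks trained in the same way, we obtain any fixed accuracy, on average over time, by time $O(d\log^4 d)$.

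## 1. Introduction

An algorithm that learns from a live signal never sees independent samples. SGDCT [SS17] was designed for this situation, and its theory treats the dependence in the data as an obstacle. We show that in high dimension the dependence can be the reason the algorithm succeeds.

To state the question, consider the observed diffusion

$$dX_t=-X_t\,dt+\sqrt2\,dW_t,\qquad dY_t=f^*(X_t)\,dt+dB_t,\qquad f^*(x)=\phi(U^\top x).\tag{1.1}$$

Here $X$ is stationary in $\mathbb R^d$, and $B$ is an independent scalar Brownian motion. Both the link $\phi:\mathbb R^r\to\mathbb R$ and the orthonormal frame $U\in\mathbb R^{d\times r}$ are unknown. We fix $r$ and $\phi$, let $d$ be large, and ask how long it takes to find the span of $U$. Given a model $f(x;\theta)$, SGDCT is the update

$$d\theta_t=\alpha_t\nabla_\theta f(X_t;\theta_t)\,[dY_t-f(X_t;\theta_t)\,dt].$$

Its right-hand side is usually split into a descent term for $\bar g(\theta)=\frac12\mathbb E|f(X_0;\theta)-f^*(X_0)|^2$, a noise term, and a fluctuation term caused by the dynamics of $X$.

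A central limit theorem for SGDCT was proved in [SS20]. Bourguin, Dhama and Spiliopoulos [BDS26] made it quantitative, with rate at best $t^{-1/4}\log t$, in dimension one and for strongly convex $\bar g$. Along the way they use a Poisson equation to show that the fluctuation term contributes a mean drift of second order in the learning rate, which they bound as an error. Our starting point is to compute this drift.

It matters because in high dimension the descent term can be almost zero. If $\phi$ is orthogonal to all polynomials of degree less than $k$, then $\bar g$ is flat to order $k$ near an uninformed parameter. With independent samples, $r=1$ and $k\ge3$, small-step online SGD then needs about $d^{k-1}$ steps [BGJ21]. Reusing samples helps for some links [DTA+24, LOSW24], but a barrier remains. Low-degree tests need $d^{k^\star/2-o(1)}$ independent samples, where the generative leap exponent $k^\star$ of the link can be arbitrarily large [DPLB24, DLB25].

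For the data (1.1), none of these exponents appears. We prove three results, each for every bounded link and suitable link-dependent hyperparameters.

1. For a two-layer network with a normalization layer, the last iterate finds the whole subspace in time $O(d\log d)$ from any initial frame. From a random frame this order is attained (Theorem 2.4).
2. With a learning rate that then decays like $1/t$, the squared error is asymptotically a constant multiple of $d/t$. From a random frame, a quantitative central limit theorem holds once $d\to\infty$ and $t\gg d\log d$ (Theorem 2.5).
3. The effect does not depend on the normalization layer. Sigmoid networks of large fixed width reach any fixed accuracy, on average over time, by time $O(d\log^4d)$ (Theorem 2.6).

Both layers are trained simultaneously with the square loss. The first layer is kept orthonormal, and the output layer has weight decay $\lambda$.

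The mechanism is that the output layer remembers the recent past, which is correlated with the present input. Through this correlation, the first layer $\Theta$ of the network $a\cdot s(\Theta^\top x)$ climbs, to leading order, the function

$$R=\frac12\int_0^\infty e^{-\lambda t}\,\mathbb E\big[f^*(X_0)f^*(X_t)\;s(\Theta^\top X_0)\cdot s(\Theta^\top X_t)\big]\,dt.\tag{1.2}$$

The covariance part of $R$ is a discounted long-run variance, of the kind that appears as the limiting variance in [BDS26]. Its curvature contains a smoothed version of the gradient outer product $\mathbb E[\nabla\phi\nabla\phi^\top]$ of [Sam93], which detects every hidden direction.

The main technical difficulty is that the signal initially has size $d^{-1/2}$, while the update of $\Theta$ changes the preactivations by an amount that does not vanish as $d\to\infty$. We keep this feedback inside the Poisson equation, whose coefficients are only measurable in the hidden coordinates.

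We now turn to related work. Random-walk data are known to help specially designed Boolean learners [BMOS05]. The closest result is due to Cornacchia, Mikulincer and Mossel [CMM26]. They learn Boolean juntas from a random walk in nearly linear time, using layerwise training and a temporal-difference loss. They also show that large-batch methods with pointwise losses lack this advantage, and report experiments suggesting that small-batch square-loss SGD sometimes has it. We prove such an advantage in the Gaussian continuous-time setting, where the hidden directions are not coordinate axes; the Boolean case is not addressed. Recent Gaussian approximation bounds with Markovian noise include [ZX26, CQZ26]. They concern fluctuations around a stable root, and our theorem covers a different regime from theirs and from [BDS26].

Several tools are borrowed: the reduction to overlaps [SaS95, BGJ21], two-timescale training of an orthonormal frame [BBP23], perturbed test functions and Poisson equations [Kus84, PV03], determinant potentials for subspace recovery [DOR15], and the distance to a center-stable manifold [Pem90].

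Section 2 states the assumptions and results. Section 3 proves the first two theorems from three propositions, and Section 4 gives an example. Section 5 computes the averaged coefficients, Section 6 treats sigmoid networks, and Section 7 proves the averaging estimate.

### Notation and conventions

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, and $d_W$ for the 1-Wasserstein distance. Positive constants $c,K$ may change from line to line. They never depend on $d$, $t$, $U$ or the initial frame.

## 2. Problem Statement, Assumptions and Main Results

The model is $f(x;a,\Theta)=a\cdot s(\Theta^\top x)$, where $\Theta\in\mathbb R^{d\times n}$, $\Theta^\top\Theta=I$ and $d\ge n+r$. The feature map $s:\mathbb R^n\to\mathbb R^N$ is a smooth immersion, bounded together with all its derivatives. Put

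$$d\mathcal I_t=dY_t-f(X_t;a_t,\Theta_t)\,dt,\qquad \Omega_t=X_t(\nabla_xf)^\top-(\nabla_xf)X_t^\top .$$

With learning rates $\kappa$ and $\alpha_t$ and weight decay $\lambda\ge1$, SGDCT reads

$$\begin{aligned}da_t&=-\lambda a_t\,dt+\kappa\,s(\Theta_t^\top X_t)\,d\mathcal I_t,\\ d\Theta_t&=\alpha_t\Omega_t\Theta_t\,d\mathcal I_t+\tfrac12\alpha_t^2\Omega_t^2\Theta_t\,dt.\end{aligned}\tag{2.1}$$

The matrix $\Omega\Theta=\nabla_\Theta f-\Theta(\nabla_\Theta f)^\top\Theta$ is the canonical gradient of $f$ on the manifold of frames [EAS98]. The last term is the Itô correction that preserves $\Theta^\top\Theta=I$. We take $a_0=0$ and $\Theta_0$ independent of $(X,B)$. The error is measured by

$$Q_t=U^\top(I-\Theta_t\Theta_t^\top)U,\qquad \mathrm{err}_t=\operatorname{tr}Q_t=|(I-\Theta_t\Theta_t^\top)U|^2 .$$

**Assumption 2.1 (Link).** The function $\phi$ is bounded and Borel. For every $e\ne0$, its distributional derivative $\partial_e\phi$ is not zero.

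The second condition only says that no hidden direction is redundant.

**Assumption 2.2 (Normalized network).** We have $n=r$ and

$$s(u)=\frac{(\omega u,\beta)}{\sqrt{1+\omega^2|u|^2}}\in\mathbb R^{r+1},\qquad \beta=\sqrt{1-(1+\lambda)^{-2}}.$$

Moreover $\lambda\ge\lambda_0(\phi)$ and $0<\omega\le\omega_0(\phi,\lambda)$, with the thresholds of Proposition 3.3.

**Assumption 2.3 (Learning rates).** The product $\eta_t=\kappa\alpha_t$ is positive, nonincreasing and locally Lipschitz, and

$$0<\kappa\le c_*,\qquad d\eta_0\le c_*,\qquad |\dot\eta_t|\le c_*\eta_t^2 .$$

Here $c_*\in(0,1]$ is a sufficiently small constant depending only on $(\phi,\lambda,\omega)$.

**Theorem 2.4 (Recovery time).** *Let Assumptions 2.1–2.3 hold. There are $c,K$, depending only on $(\phi,\lambda,\omega)$, such that:*

*(i) For every initial frame and all $t\ge0$,*

$$\|\mathrm{err}_t\|_2\le Kd\,\eta_t+K\eta_0^{-r}\exp\Big(-c\int_0^t\eta_\tau\,d\tau\Big).$$

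*(ii) If $\Theta_0$ is uniformly distributed, then $\mathbb E|U^\top\Theta_t|^2\le Kd^{-1/2}$ for all $t\le c\,d\log d$.*

We next use the learning rate of [BDS26], preceded by a constant phase:

$$\alpha_t=\frac{C_\alpha}{C_0d+(t-T_0)_+},\qquad T_0=C_1d\log d.\tag{2.2}$$

It satisfies Assumption 2.3 if $\kappa\le c_*$, $\kappa C_\alpha\ge1/c_*$ and $C_0\ge\kappa C_\alpha/c_*$.

**Theorem 2.5 (Error and quantitative CLT).** *Let Assumptions 2.1 and 2.2 hold. Fix $\kappa,C_\alpha,C_0$ as above, and then $C_1$ sufficiently large, all independently of $d$. There is a positive definite $r\times r$ matrix $\bar\Sigma$, independent of $d$, such that for every initial frame and all $t\ge2T_0$,*

$$\mathbb E\,\mathrm{err}_t\le\frac{Kd}{t},\qquad \Big\|\frac tdQ_t-\bar\Sigma\Big\|_2\le K\Big(\frac1{\sqrt d}+\frac{d\log d}{t}\Big).$$

*If $\Theta_0$ is uniformly distributed and $\mathsf e$ is a unit vector orthogonal to $U$, then $\mathsf F_t=\sqrt t\,U^\top\Theta_t\Theta_t^\top\mathsf e$ satisfies*

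$$d_W\big(\mathsf F_t,\mathscr N(0,\bar\Sigma)\big)\le K\Big(\frac1{\sqrt d}+\frac{d\log d}{t}\Big).$$

**Theorem 2.6 (Sigmoid networks).** *Let Assumption 2.1 hold. Let $\varphi$ be smooth and bounded with bounded derivatives, with $\varphi'>0$. Let $(b_j)_{j\ge1}$ be dense in $\mathbb R$, and take $s(u)=(\varphi(u_j+b_j))_{j\le n}$. Fix $\lambda$ sufficiently large and then $n$ sufficiently large, independently of $d$. For every $\delta>0$ there are $c,K$ such that, with $\alpha_t=1/d$ and $\kappa=c/\log^2d$, and for every initial frame,*

$$\frac1T\int_0^T\mathbb E\,\mathrm{err}_t\,dt\le\delta\qquad\text{whenever } d\ge K\text{ and }T\ge Kd\log^4d.$$

For example, one can take $\varphi=\tanh$ and almost every realization of independent Gaussian biases.

**Remark 2.7 (Comments on the scope).** The theorems concern the subspace. We do not claim that the network output approximates $f^*$; once the subspace is known, estimating $\phi$ is a regression problem in fixed dimension. The link enters the algorithm only through the thresholds on its hyperparameters. We do not track the dependence of the constants on $r$ and $\phi$.

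**Remark 2.8 (Comments on optimality).** For Lipschitz $\phi$ and large $d$, every estimator of an $r$-dimensional subspace has worst-case expected error at least $c\min(1,d/t)$. To see this, replace the first column $U_1$ by $U_1\cos\delta+w\sin\delta$, where $\delta\le1$ and $w$ ranges over $e^{cd}$ unit vectors orthogonal to $U$ at mutual distance at least $1/2$. The resulting projections are $c\delta$-separated. By Girsanov's theorem, the laws of the data on $[0,t]$ have pairwise relative entropy at most $Kt\delta^2$. Fano's inequality with $\delta^2=c\min(1,d/t)$ gives the claim.

## 3. Proof of the Main Results: Theorems 2.4 and 2.5

We first state three propositions, proved in Sections 5 and 7. We then combine them through a Lyapunov function. Set

$$Z=U^\top X,\quad u=\Theta^\top X,\quad m=U^\top\Theta,\quad v=u-m^\top Z,\quad A=a/\kappa,\quad \epsilon_t=d\,\eta_t.$$

The overlap $m$ lies in the convex set $\mathcal M$ of $r\times n$ matrices with operator norm at most one, and $Q=I-mm^\top$. It moves slowly, while $(Z,v,A)$ moves at unit speed.

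For fixed $q=(m,\epsilon,\kappa)$, the *frozen system* is

$$\begin{aligned}dZ&=-Z\,dt+\sqrt2\,dW^1,\\ dv&=-v\,dt+\sqrt2\,(I-m^\top m)^{1/2}dW^2+\epsilon\gamma\,(\psi\,dt+dB),\\ dA&=-\lambda A\,dt+s(u)(\psi\,dt+dB).\end{aligned}\tag{3.1}$$

Here the Brownian motions are independent, $u=v+m^\top Z$, $\gamma=Ds(u)^\top A$ and $\psi=\phi(Z)-\kappa A\cdot s(u)$. Let $\mathcal L_q$ be its generator, and define

$$G=Z\gamma^\top-m\gamma u^\top,\qquad F=\psi G-\tfrac\epsilon2m\gamma\gamma^\top,\qquad \mathcal B=\epsilon\gamma\cdot\nabla_v+s(u)\cdot\nabla_A .$$

By Lemma 7.2, for small $\epsilon,\kappa$ the system has a unique invariant law $\mu_q$, and the equation $-\mathcal L_q\Psi=F-\mu_q(F)$ has a centered solution. Writing $G_\ell=\langle\ell,G\rangle$, and similarly for $F$ and $\Psi$, put

$$h(q)=\mu_q(F),\qquad \Sigma(q)[\ell,\ell]=\mu_q\big(G_\ell^2+2\Psi_\ell F_\ell+2G_\ell\,\mathcal B\Psi_\ell\big).\tag{3.2}$$

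For a function $V(t,m)$, with coefficients evaluated at $(m,\epsilon_t,\kappa)$, let

$$\mathcal AV=\eta^{-1}\partial_tV+\langle h,\nabla V\rangle+\tfrac\eta2\,\Sigma:\nabla^2V,\qquad V_j=|\nabla^jV|+\eta^{-1}|\partial_t\nabla^jV|.$$

**Proposition 3.1 (Averaging).** *For every $p<\infty$ there is $\iota>0$ such that $h$ and $\Sigma$ are $C^5$ on $\mathcal M\times[0,\iota]^2$ and the following holds. Suppose that $\kappa,\epsilon_0\le\iota$ and $-\eta^2\le\dot\eta\le0$. Let $V$ be $C^4$ in $m$, with $V$ and these derivatives locally Lipschitz in $t$. Then there are processes $\tilde V_t$, $\mathsf E_t$ and $\Xi_t\ge1$, with $\|\Xi_t\|_p\le K$, such that $\mathbb E\tilde V_t$ is absolutely continuous and*

$$\frac d{dt}\mathbb E\tilde V_t=\eta_t\,\mathbb E\big[\mathcal AV(t,m_t)+\mathsf E_t\big],$$

$$|\tilde V_t-V(t,m_t)|+|\mathsf E_t|\le\Xi_t\big(\eta V_1+\eta^2\sqrt d\,V_2+\eta^2V_3+\eta^3V_4\big).\tag{3.3}$$

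*The constant $K$ does not depend on $V$ or on the learning rates.*

Let $h_0,\Sigma_0$ be the coefficients at $\epsilon=\kappa=0$. For a fixed frame, (1.2) depends only on $m$, and we denote it by $R(m)$. The operator $\mathsf K\ell=\ell-m\ell^\top m$ is symmetric and satisfies $0\preceq\mathsf K\preceq2$.

**Proposition 3.2 (Averaged coefficients).**

*(a) The function $R$ is smooth on $\mathcal M$, and $h_0=\mathsf K\nabla R$.*

*(b) The form $\Sigma_0$ is nonnegative, and $\Sigma_0[\ell,\ell]>0$ whenever $\mathsf K\ell\ne0$.*

*(c) If $\epsilon=0$ and $G_\ell=0$ $\mu_q$-almost surely, then $\langle\ell,h\rangle=0$ and $\Sigma[\ell,\ell]=0$.*

**Proposition 3.3 (Convexity).** *Let Assumption 2.1 hold, and let $s$ have the form in Assumption 2.2. If $\lambda\ge\lambda_0(\phi)$ and $0<\omega\le\omega_0(\phi,\lambda)$, then $R$ is strongly convex on $\mathcal M$.*

In the rest of this section Assumptions 2.1–2.3 hold, and we use Proposition 3.1 with $p=16r+9$. The constant $c_*$ is chosen last. We write a singular value decomposition of $m$ as $\sum_i\sigma_ie_i\tilde e_i^\top$, with $\sigma_1\ge\dots\ge\sigma_r\ge0$.

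Rotating $u$ rotates the first $r$ coordinates of $s(u)$. Rotating $v$ and $A$ accordingly in (3.1) therefore gives

$$h(mO,\epsilon,\kappa)=h(m,\epsilon,\kappa)\,O,\qquad R(mO)=R(m),\qquad O\in O(r).\tag{3.4}$$

**Lemma 3.4.** *There is $c_0>0$ such that, for every $i$,*

$$e_i^\top h\,\tilde e_i\ge c_0\sigma_i(1-\sigma_i^2)-K\epsilon\sigma_i .$$

*Moreover, for every symmetric $M$ with $|M|\le1$,*

$$|\langle Mm,h\rangle|+|\Sigma[Mm,Mm]|\le K(\operatorname{tr}Q+\epsilon).\tag{3.5}$$

*Proof.* Replace $\sigma_i$ by a variable $\sigma\in[-1,1]$, and let $g(\sigma,\epsilon,\kappa)=e_i^\top h\tilde e_i$. By (3.4) with $O=I-2\tilde e_i\tilde e_i^\top$, the function $g$ is odd in $\sigma$ and $R$ is even in $\sigma$. Propositions 3.2(a) and 3.3 give

$$g(\sigma,0,0)=(1-\sigma^2)\,\partial_\sigma R\ge2c_0\sigma(1-\sigma^2),\qquad \sigma\ge0.$$

If $\sigma=1$ and $\epsilon=0$, then $\tilde e_i\cdot v=0$ under $\mu_q$. Hence $e_i^\top G\tilde e_i=-(\gamma\cdot\tilde e_i)(\tilde e_i\cdot v)=0$, and so $g(1,0,\kappa)=0$. Since $g$ is bounded in $C^2$,

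$$|g(\sigma,0,\kappa)-g(\sigma,0,0)|\le K\kappa\min(\sigma,1-\sigma),\qquad |g(\sigma,\epsilon,\kappa)-g(\sigma,0,\kappa)|\le K\epsilon\sigma .$$

This proves the first claim for small $c_*$.

If $m\in O(r)$ and $\epsilon=0$, then $v=0$ under $\mu_q$, and $G_{Mm}=\gamma\cdot m^\top M(Z-mu)=0$. By Proposition 3.2(c), the left side of (3.5) vanishes there. It is Lipschitz in $(m,\epsilon)$, and $\operatorname{dist}(m,O(r))\le\operatorname{tr}Q$. ∎

**Lemma 3.5.** *For $k\in\{2,4\}$ and all $t\geq 0$,*

$$\mathbb E\,\mathrm{err}_t^k\le K(\epsilon_t^k+\eta_t^2)+K\eta_0^{-kr}\exp\Big(-c\int_0^t\eta_\tau\,d\tau\Big).$$

*Proof.* Let $L\ge1$ be a constant to be chosen, and assume $L\eta\le1/100$. Write $x=\operatorname{tr}Q$ and set

$$\Lambda=\log\det\frac{mm^\top+L\eta I}{1+L\eta},\qquad V=(e^{-\Lambda}-1)^k .$$

Then $cx^k\le V\le K\eta^{-kr}$. Put $g_i=(\sigma_i^2+L\eta)^{-1}$, $\pi_i=g_i\sigma_i^2$ and $D=\sum_i\pi_i(1-\sigma_i^2)$. Writing $w_{ij}=e_i^\top w\tilde e_j$, differentiation gives

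$$\nabla\Lambda=2\sum_ig_i\sigma_ie_i\tilde e_i^\top,\qquad \nabla^2\Lambda[w,w]=2\sum_{i,j}g_ig_j\big(L\eta\,w_{ij}^2-\sigma_i\sigma_jw_{ij}w_{ji}\big).$$

We have $\eta g_i=(1-\pi_i)/L$ and $1-\pi_i\le1-\sigma_i^2+L\eta$. Together with Lemma 3.4, this yields

$$\begin{gathered}\langle h,\nabla\Lambda\rangle\ge2c_0D-K\epsilon,\qquad \eta|\nabla\Lambda|^2\le4(D/L+r\eta),\qquad \eta^{-1}|\partial_t\Lambda|\le rc_*,\\ \tfrac\eta2\nabla^2\Lambda[w,w]\ge L^{-1}(1-\pi_r)^2w_{rr}^2-(D/L+r\eta)|w|^2 .\end{gathered}\tag{3.6}$$

With $M=(mm^\top+L\eta I)^{-1/2}$, we also have

$$\Lambda(m+w)-\Lambda(m)=\log\det\big(I+M(wm^\top+mw^\top+ww^\top)M\big).$$

The operator norms of $Mm$ and $\sqrt\eta M$ are at most one. Hence $|\nabla^j\Lambda|+\eta|\partial_\eta\nabla^j\Lambda|\le K\eta^{-j/2}$ for $1\le j\le4$.

**Case I: $\sigma_r\le1/2$.** Here $e^{-\Lambda}\ge2$. As a function of $\Lambda$, $V$ therefore has first derivative at most $-V$, and its derivatives up to order five are bounded by $KV$.

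Since $\mathsf K(e_r\tilde e_r^\top)=(1-\sigma_r^2)e_r\tilde e_r^\top$, Proposition 3.2(b) and compactness give $\Sigma_0[e_r\tilde e_r^\top,e_r\tilde e_r^\top]\ge c$. Also $|\Sigma-\Sigma_0|\le Kc_*$. By (3.6), with $c,K$ independent of $L$,

$$\frac{\mathcal AV}{\partial_\Lambda V}\ge\Big(2c_0-\frac KL\Big)D+\frac cL(1-\pi_r)^2-Kc_* .$$

Fix $L\ge K/c_0$. Since $D\ge\frac34\pi_r$, the right side is bounded below by a positive constant when $c_*$ is small. Thus $\mathcal AV\le-cV$.

Since $V_j\le K\eta^{-j/2}V$, the right side of (3.3) is at most

$$K\Xi\sqrt\eta\,V\le K\eta^{1/4}V+K\eta^{-4r}\,\Xi\,\mathbf 1_{\{\Xi>\eta^{-1/4}\}}.$$

By the choice of $p$, the last term has expectation at most $K\eta^2$.

**Case II: $\sigma_r>1/2$.** Here $V$ is comparable to $x^k$, the derivatives of $\Lambda$ are bounded, and $D\ge cx$. Moreover $\nabla\Lambda$ is a bounded symmetric matrix times $m$, so (3.5) applies to it. Hence

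$$\mathcal AV\le-cx^k+K\epsilon x^{k-1}+K\eta\,x^{k-2}(x+\epsilon)\le-cV+K\epsilon^k .$$

Also $V_1\le Kx^{k-1}$, $V_2\le Kx^{k-2}$ and $V_3+V_4\le K$. By Young's inequality, for any $\delta>0$ the right side of (3.3) is at most $\delta V+K_\delta\Xi^k(\epsilon^k+\eta^2)$.

Combining the two cases, $y_t=\mathbb E\tilde V_t$ and $\vartheta_t=\epsilon_t^k+\eta_t^2$ satisfy

$$|y_t-\mathbb EV(t,m_t)|\le\tfrac12\mathbb EV(t,m_t)+K\vartheta_t,\qquad \dot y_t\le-c\eta_ty_t+K\eta_t\vartheta_t .$$

Since $\dot\vartheta\ge-4c_*\eta\vartheta$, Gronwall's inequality proves the lemma for small $c_*$. ∎

*Proof of Theorem 2.4.* Part (i) is Lemma 3.5 with $k=2$.

For (ii), take $V=|m|^2$. By (3.4) with $O=-I$, $h$ vanishes at $m=0$, so $\mathcal AV\le K(V+\eta)$. The right side of (3.3) is at most $K\Xi\eta$. Since $\eta\le1/d$ and $\mathbb E|m_0|^2=r^2/d$, Gronwall's inequality gives $\mathbb E|m_t|^2\le Kd^{-1}e^{Kt/d}$. ∎

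*Proof of Theorem 2.5.* Let $c_1=(\kappa C_\alpha)^{-1}\le c_*$. For $t\ge T_0$,

$$\dot\epsilon=-c_1\eta\epsilon,\qquad \exp\Big(-c\int_{T_0}^t\eta_\tau\,d\tau\Big)=(\epsilon_t/\epsilon_0)^{c/c_1}\le K\epsilon_t^4 .$$

For large $C_1$, the decay on $[0,T_0]$ absorbs the factor $\eta_0^{-4r}$ in Lemma 3.5. Thus

$$\mathbb E|Q_t|^2\le K\epsilon_t^2,\qquad \mathbb E|Q_t|^4\le K(\epsilon_t^4+\eta_t^2),\qquad t\ge T_0.\tag{3.7}$$

This proves the first bound of the theorem.

We next linearize the drift of $Q$, which is $\mathcal H=-(hm^\top+mh^\top)$. By (3.4), it depends on $m$ only through $Q$, so we may take $m=(I-Q)^{1/2}$. By (3.5), it vanishes at $Q=0$, $\epsilon=0$. Taylor's formula near $Q=0$, and boundedness elsewhere, give

$$\mathcal H=-\mathcal JQ+\epsilon\,\mathcal D+O(|Q|^2+\epsilon^2),$$

where the linear map $\mathcal J$ and the matrix $\mathcal D$ depend continuously on $\kappa$.

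Consider them at $\kappa=0$. By (3.4), $m^\top\nabla R$ is symmetric, so $h_0=Q\nabla R$. Hence $\mathcal JQ=QS+SQ$ with $S=\nabla R(I)$, and $S\succeq2c_0I$ by the proof of Lemma 3.4. At $m=I$, stationarity of $vv^\top$ in (3.1) gives

$$\mathcal H=\mu_q\big(\psi(\gamma v^\top+v\gamma^\top)+\epsilon\gamma\gamma^\top\big)=\frac2\epsilon\,\mu_q(vv^\top).$$

Letting $\epsilon\to0$, we find $\mathcal D=2\mathbb E[\hat v_0\hat v_0^\top]$, where $\hat v_t=\int_{-\infty}^te^{\tau-t}\gamma_\tau(\psi_\tau d\tau+dB_\tau)$ is computed at $\epsilon=0$. For $e\neq0$, the variable $e\cdot\gamma=A\cdot Ds(u)e$ is not almost surely zero, by the argument following (5.2). So the stationary process $e\cdot\hat v$ has nonzero quadratic variation, and $\mathcal D\succ0$.

By continuity, for small $c_*$ we have $\langle\Delta,\mathcal J\Delta\rangle\ge c|\Delta|^2$ for all symmetric $\Delta$, and $\Sigma_*=(\mathcal J-c_1)^{-1}\mathcal D$ is positive definite.

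Now take $V=|Q-\epsilon\Sigma_*|^2$. The choice of $\Sigma_*$ gives

$$\mathcal H+c_1\epsilon\Sigma_*=-\mathcal J(Q-\epsilon\Sigma_*)+O(|Q|^2+\epsilon^2).$$

The gradient of each entry of $Q$ is a symmetric matrix times $m$, so (3.5) yields

$$\mathcal AV\le-cV+K(|Q|^4+\epsilon^4)+K\eta(|Q|+\epsilon).$$

Here $V_1\le K(|Q|+\epsilon)$, and $V_2,V_3,V_4$ are bounded. By (3.7), the right side of (3.3) has expectation at most $K\eta\epsilon$. Gronwall's inequality from $T_0$ gives $\mathbb EV(t,m_t)\le K(\eta_t\epsilon_t+\epsilon_t^4)$, that is,

$$\|Q_t/\epsilon_t-\Sigma_*\|_2\le K(d^{-1/2}+\epsilon_t).$$

For $t\ge2T_0$ we have $t\eta_t=\kappa C_\alpha(1+O(d\log d/t))$. This proves the second bound, with $\bar\Sigma=\kappa C_\alpha\Sigma_*$.

Finally, let $\Theta_0$ be uniform. The law of $\Theta_t$ is then invariant under orthogonal maps that fix $U$. We may therefore replace $\mathsf e$ by an independent uniform unit vector orthogonal to $U$. The Gram matrix of $(I-UU^\top)\Theta\Theta^\top U$ is $Q(I-Q)$, so

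$$\mathsf F_t\overset{\rm law}=\Big(\frac tdQ_t(I-Q_t)\Big)^{1/2}\frac{\sqrt d}{|g|}\,(g_1,\dots,g_r),$$

where $g\sim\mathscr N(0,I_{d-r})$ is independent of $Q_t$. Removing the factor $\sqrt d/|g|$ costs $Kd^{-1/2}$ in $L^1$. Since $\bar\Sigma\succ0$, we have $|M^{1/2}-\bar\Sigma^{1/2}|\le K|M-\bar\Sigma|$ for all $M\succeq0$. The second bound of the theorem and $\frac td\mathbb E|Q_t|^2\le Kd/t$ complete the proof. ∎

## 4. An Example

**Example 4.1 (Gaussian parity).** Let $\phi(z)=\operatorname{sign}(z_1\cdots z_r)$. It is orthogonal to all polynomials of degree less than $r$, so $\bar g$ depends on $\Theta$ only through a term of order $|m|^r$.

Suppose first that the input is held constant on unit intervals and resampled independently. Given $Z$, the conditional mean of any function of the label is affine in $\phi(Z)$. The generative leap exponent is therefore at least $r$. By [DLB25, Theorem 1], tests of degree $O(\log^2d)$ cannot detect $U$ from $d^{r/2-\delta}$ samples, for any $\delta>0$.

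For the data (1.1), the matrices $p_\pm$ defined in Section 5.2 can be computed in polar coordinates:

$$p_\pm(\rho)=\pm\frac2\pi\sqrt{1-\rho^2}\,\Big(\frac2\pi\arcsin\rho\Big)^{r-1}I .$$

The matrix $H$ in (5.4) is then positive definite for every $\lambda\ge1$ and every $\beta\in(0,1]$. For this link, Theorems 2.4 and 2.5 therefore hold without tuning $\lambda$ or $\beta$, provided $\omega$ is small. The recovery time is of order $d\log d$ for every fixed $r$.

## 5. The Averaged Coefficients

In this section we prove Propositions 3.2 and 3.3. Both proofs use the explicit form of the frozen system at $\epsilon=\kappa=0$. For a fixed frame with $U^\top\Theta=m$, its stationary solution is

$$Z_t=U^\top X_t,\qquad u_t=\Theta^\top X_t,\qquad A_t=\int_{-\infty}^te^{-\lambda(t-\tau)}s(u_\tau)\,dY_\tau.\tag{5.1}$$

### 5.1. Proof of Proposition 3.2

(a) Given $Z$, the pair $(u_0,u_t)$ is Gaussian, with mean linear in $m$ and covariance quadratic in $m$. Differentiating a Gaussian expectation in its mean or covariance puts one or two derivatives on the integrand. Hence $R$ is smooth up to the boundary of $\mathcal M$. Its $C^j$ norm is controlled by the derivatives of order at most $2j$ of the kernel $s(u)\cdot s(u')$.

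Let $\mathcal R(\Theta)$ denote (1.2) for an arbitrary matrix $\Theta$. Since $X$ is reversible, the two terms obtained by differentiating it are equal. By (5.1), $\nabla\mathcal R=\mathbb E[\phi(Z)X\gamma^\top]$. Therefore

$$h_0=\mathbb E[\phi(Z)G]=U^\top\big(\nabla\mathcal R-\Theta(\nabla\mathcal R)^\top\Theta\big).$$

On frames, $\mathcal R(\Theta)=R(U^\top\Theta)$, so $\nabla\mathcal R=U\nabla R+\Theta M$ with $M$ symmetric. The term $\Theta M$ cancels, which gives $h_0=\mathsf K\nabla R$.

(b) Let $M_T=\int_0^TG_\ell\,dY-T\langle\ell,h_0\rangle$. Dynkin's formula and $\mu_q(\Psi)=0$ give

$$\mathbb E\big[M_T^2+2M_T\Psi_\ell(Z_T,v_T,A_T)\big]=T\,\Sigma_0[\ell,\ell].$$

Hence $\Sigma_0[\ell,\ell]=\lim_{T\to\infty}T^{-1}\mathbb EM_T^2$.

Write $G_\ell=A\cdot Ds(u)\xi$ with $\xi=\ell^\top Z-m^\top\ell u$. Given $X$, the variable $M_T$ is a polynomial of degree two in $B$. Keeping only its component in the second Wiener chaos gives

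$$\Sigma_0[\ell,\ell]\ge\int_0^\infty e^{-2\lambda t}\,\mathbb E\big[(s(u_0)\cdot Ds(u_t)\xi_t)^2\big]\,dt.\tag{5.2}$$

Given $X_t$, the vector $u_0$ has a positive density. If the right side vanishes, then $Ds(u)\xi$ is almost surely orthogonal to the span of $s(\mathbb R^n)$. It also belongs to that span, so it is zero. Since $s$ is an immersion, $\xi=0$ almost surely. Then $\mathsf K\ell=\mathbb E[Z\xi^\top]=0$.

(c) In this case $F_\ell=0$ almost surely as well, and the claim follows from (3.2). ∎

### 5.2. Proof of Proposition 3.3

For $\rho=e^{-t}\in(0,1)$, the vectors $Z_\pm=(Z_0\pm Z_t)/\sqrt{2(1\pm\rho)}$ are independent and standard normal. Let $\phi=\sum_k\phi_k$ be the Hermite decomposition of the link, and define

$$p_\pm(\rho)=\mathbb E\big[\phi(Z_0)\phi(Z_t)(Z_\pm Z_\pm^\top-I)\big],\qquad P=\frac{p_+}{1+\rho},\qquad \Gamma(\rho)=\sum_{k\ge1}\rho^{k-1}\,\mathbb E[\nabla\phi_k\nabla\phi_k^\top].$$

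The matrices $p_\pm$ and $P$ extend continuously to $[0,1]$. The matrix $\Gamma$ is nondecreasing in $\rho$, and it is positive definite by Assumption 2.1.

For smooth $\phi$, Gaussian integration by parts gives $p_\pm=(1\pm\rho)\big(\mathbb E[\phi(Z_0)\nabla^2\phi(Z_t)]\pm\Gamma\big)$. Eliminating the first term, we obtain

$$p_-=-(1-\rho)(2\Gamma-P).\tag{5.3}$$

This identity extends to bounded Borel $\phi$ by bounded almost everywhere approximation.

As $\omega\to0$,

$$s(u)\cdot s(u')=\beta^2+\frac{\omega^2}4\Big[(1-\beta^2)|u+u'|^2-(1+\beta^2)|u-u'|^2\Big]+O\big(\omega^4(1+|u|+|u'|)^4\big),$$

and the derivatives of the remainder obey the same bound. Also

$$\mathbb E\big[|u_0\pm u_t|^2\mid Z\big]=2(1\pm\rho)\big(r+\operatorname{tr}[m^\top(Z_\pm Z_\pm^\top-I)m]\big).$$

It follows that $R(m)=\text{const}+\frac{\omega^2}4\operatorname{tr}(m^\top Hm)+O(\omega^4)$ in $C^2(\mathcal M)$, where

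$$H=\int_0^1\rho^{\lambda-1}\Big[(1-\beta^2)(1+\rho)p_+-(1+\beta^2)(1-\rho)p_-\Big]d\rho.\tag{5.4}$$

It remains to show that $H\succ0$ for large $\lambda$. By (5.3),

$$H=2(1+\beta^2)\int_0^1\rho^{\lambda-1}(1-\rho)^2\,\Gamma\,d\rho+\int_0^1\rho^{\lambda-1}w(\rho)\,P\,d\rho,$$

where $w(\rho)=(1-\beta^2)(1+\rho)^2-(1+\beta^2)(1-\rho)^2$. The first term is at least $c\lambda^{-3}\Gamma(1/2)$.

The value $\beta^2=\lambda(\lambda+2)/(\lambda+1)^2$ makes $\int_0^1\rho^{\lambda-1}w\,d\rho=0$. In the second term we may therefore replace $P(\rho)$ by $P(\rho)-P(1)$. Since $|w|\le4\lambda^{-2}+2(1-\rho)^2$, the measures $\lambda^3\rho^{\lambda-1}|w|\,d\rho$ have bounded mass and concentrate at $\rho=1$. Thus the second term is $o(\lambda^{-3})$, and $H\succ0$ for large $\lambda$. ∎

## 6. Sigmoid Networks: Proof of Theorem 2.6

Here $R(m)=\sum_jR_{b_j}(m_j)$, where $m_j$ is the $j$-th column of $m$ and $R_b$ is the function (1.2) for one neuron with bias $b$. This function need not be convex. We show that every hidden direction destabilizes neurons with suitable biases (Lemma 6.1). A wide orthonormal layer always contains such neurons with small overlap, so every equilibrium that misses a direction is unstable (Lemma 6.2).

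**Lemma 6.1.** *For all large $\lambda$ and every unit vector $e\in\mathbb R^r$, there is $b\in\mathbb R$ with $e^\top\nabla^2R_b(0)e>0$.*

*Proof.* Let $p^b_\pm,P^b,\Gamma^b$ be the quantities of Section 5.2 for the one-dimensional function $\varphi(\cdot+b)$. Thus

$$P^b=\tfrac12\partial_b^2\,\mathbb E[\varphi(u_0+b)\varphi(u_t+b)],\qquad \Gamma^b=\mathbb E[\varphi'(u_0+b)\varphi'(u_t+b)].$$

Expand $R_b(\tau e)$ in $\tau$ by Mehler's formula in the two variables $e\cdot Z_\pm$. The mixed second-order term vanishes by reversibility, and we get

$$e^\top\nabla^2R_b(0)e=\frac12\int_0^1\rho^{\lambda-1}\big[(e^\top p_+e)\,p_+^b+(e^\top p_-e)\,p_-^b\big]\,d\rho.\tag{6.1}$$

Let $\delta_0>0$ be the smallest eigenvalue of $\Gamma(1/2)$.

**Case I: $e^\top P(1)e\ge\delta_0/2$.** The function $b\mapsto\mathbb E\varphi(u_0+b)^2$ is bounded and nonconstant, so it is not concave. Choose $b$ with $P^b(1)>0$. Since $p^b_-(1)=0$, the product of $\lambda$ and (6.1) converges to $2P^b(1)\,e^\top P(1)e\ge\delta_0P^b(1)$, uniformly in $e$.

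**Case II: $e^\top P(1)e<\delta_0/2$.** There is $\rho_0<1$, independent of $e$, such that $e^\top(2\Gamma-P)e\ge\delta_0$ on $[\rho_0,1)$. Integrate (6.1) over $b\in[-M,M]$ and let $M\to\infty$. The function $\varphi'$ is positive, integrable and vanishes at infinity. Hence $\int P^b\,db\to0$, while $\int\Gamma^b\,db$ tends to a continuous positive function $\bar\Gamma$ on $[0,1]$. Both convergences are bounded. By (5.3), the limit equals

$$\int_0^1\rho^{\lambda-1}(1-\rho)^2\,e^\top(2\Gamma-P)e\;\bar\Gamma\,d\rho\ge c\lambda^{-3}-K\rho_0^\lambda .$$

This is positive for large $\lambda$, so (6.1) is positive for some $b$. ∎

**Lemma 6.2.** *Fix such a $\lambda$, and let $n$ be sufficiently large. If $h_0(m)=0$ and $Q\ne0$, then $Dh_0(m)$ has an eigenvector in the range of $\mathsf K$ with a positive eigenvalue.*

*Proof.* Choose a frame with $U^\top\Theta=m$. Consider $O\mapsto R(U^\top O\Theta)$ on the rotation group, with inner product $\frac12\langle\cdot,\cdot\rangle$ on skew matrices. The map $\mathsf D\Omega=U^\top\Omega\Theta$ has adjoint $\mathsf D^*\ell=U\ell\Theta^\top-\Theta\ell^\top U^\top$, and $\mathsf D\mathsf D^*=\mathsf K$. So the gradient flow on the group projects onto $\dot m=h_0(m)$.

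Since $h_0(m)=0$, we have $\mathsf D^*\nabla R=0$, and the identity is a critical point. Its Hessian $\mathsf H$ satisfies $Dh_0(m)\mathsf D=\mathsf D\mathsf H$. Hence $\mathsf H$ preserves $\ker\mathsf D$, and by symmetry it also preserves the range of $\mathsf D^*$. It suffices to find a positive direction of $\mathsf H$ in that range: $\mathsf H$ then has an eigenvector there with positive eigenvalue, and we take its image under $\mathsf D$.

Multiplying $\mathsf D^*\nabla R=0$ by $U^\top(I-\Theta\Theta^\top)$ on the left and by $\Theta$ on the right gives $Q\nabla R=0$. Take a unit vector $e$ in the range of $Q$. Then $e^\top\nabla R=0$.

By Lemma 6.1 and compactness of the unit sphere, there are $\varrho>0$ and finitely many open intervals, independent of $e$ and $n$, with the following property. For one of these intervals, $e^\top\nabla^2R_b(x)e>0$ whenever $b$ lies in it and $|x|\le\varrho$. At most $r/\varrho^2$ columns of $m$ have norm greater than $\varrho$. For large $n$, there are therefore $r+1$ indices $j$ with $e^\top\nabla^2R_{b_j}(m_j)e>0$. Choose a unit vector $\tilde e$ supported on these indices with $m\tilde e=0$.

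The matrix $\mathsf D^*(e\tilde e^\top)$ generates a rotation in the plane of the orthonormal vectors $Ue$ and $\Theta\tilde e$. Along this rotation the overlap is $m+e\tilde e^\top\sin\tau+ee^\top m(\cos\tau-1)$. Since $e^\top\nabla R=0$, the second derivative of $R$ at $\tau=0$ is

$$\sum_j\tilde e_j^2\,e^\top\nabla^2R_{b_j}(m_j)e>0.\qquad∎$$

*Proof of Theorem 2.6.* Now $\epsilon=\kappa$ and $\eta=\kappa/d$. Let

$$\mathcal Z=\{m\in\mathcal M:h_0(m)=0,\ \operatorname{tr}Q\ge\delta/2\}.$$

Fix $m^*\in\mathcal Z$. Let $\Pi$ be the spectral projection of $J=Dh_0(m^*)$ for the eigenvalues with positive real part. Give its range an inner product for which $\langle\xi,J\xi\rangle\ge2c|\xi|^2$.

Extend $h$ as a $C^5$ function to a neighborhood of its domain, and treat $\kappa$ as a variable with $\dot\kappa=0$. The center-stable manifold theorem [Kel67] provides a $C^4$ map $g$ with values in the range of $\Pi$, satisfying $g(0,0)=0$ and $D_1g(0,0)=0$, such that $h$ is locally tangent to the zero set of

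$$\xi(m)=\Pi(m-m^*)-g\big((I-\Pi)(m-m^*),\kappa\big).$$

Thus $D\xi\,h$ vanishes where $\xi=0$, and its derivative along the range of $\Pi$ is close to $J$. By Lemma 6.2, $\Pi\mathsf K\neq0$, so Proposition 3.2(b) shows that the noise has a nonzero component along $\Pi$. On a neighborhood $\mathcal O$ of $m^*$ in $\mathcal M$, and for all small $\kappa$, we conclude that

$$\langle\xi,D\xi\,h\rangle\ge c|\xi|^2,\qquad \operatorname{tr}(D\xi\,\Sigma\,D\xi^\top)\ge c.$$

Set $\Lambda=\log(|\xi|^2+L\eta)$ and $\pi=|\xi|^2/(|\xi|^2+L\eta)$. For $L$ large and then $\eta$ small, we have on $\mathcal O$

$$\mathcal A\Lambda\ge2c\pi+\frac cL(1-\pi)-\frac KL\pi-K\sqrt\eta\ge c'>0.$$

Cover $\mathcal Z$ by finitely many such neighborhoods, with functions $\Lambda_i$. Choose smooth $\chi_i\ge0$ supported in them, with $\sum_i\chi_i^2>0$ on $\mathcal Z$. With $\mathsf l=\log(1/\eta)$, define

$$V=M\mathsf l^2R+\sum_i\chi_i^2\Lambda_i .$$

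We have $\langle\nabla R,h_0\rangle\ge\frac12|h_0|^2$, $|h-h_0|\le K\kappa$ and $|\Lambda_i|\le K\mathsf l$. Therefore

$$\mathcal AV\ge\frac M2\mathsf l^2|h_0|^2+c\sum_i\chi_i^2-K\mathsf l\,|h_0|\sum_i\chi_i-K_M\mathsf l^2(\kappa+\sqrt\eta).$$

For large $M$, the third term is absorbed by half of the first two. The function $|h_0|^2+\sum_i\chi_i^2$ has a positive minimum on $\{\operatorname{tr}Q\ge\delta/2\}$. Moreover $|V|\le K\mathsf l^2$ and $V_j\le K\eta^{-j/2}$, so the right side of (3.3) is at most $K\Xi\sqrt\eta$. Integrating Proposition 3.1 gives

$$\frac1T\int_0^T\mathbb P(\mathrm{err}_t\ge\delta/2)\,dt\le K\mathsf l^2\Big(\frac1{\eta T}+\kappa+\sqrt\eta\Big).$$

Take $\kappa=c/\log^2d$ with $c$ small, then $d$ large, and then $T\ge Kd\log^4d$ with $K$ large. The right side is then at most $\delta/(2r)$. Since $\mathrm{err}_t\le r$, the theorem follows. ∎

## 7. Proofs of Auxiliary Results

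It remains to prove Proposition 3.1. We first establish moment bounds and solve the Poisson equation for the frozen system. Throughout, $\epsilon,\kappa\le1$ and $w=(v,A)$.

### 7.1. Moment bounds

**Lemma 7.1.** *There is $\nu_0>0$ such that, for $0<\nu\le\nu_0$, both (2.1) and (3.1) satisfy*

$$\mathbb Ee^{\nu|A_t|^2}\le e^{\nu|A_0|^2}+K,\qquad \mathbb E\exp\Big(\nu\int_0^t|A_\tau|^2d\tau\Big)\le e^{\nu|A_0|^2+K\nu t}.$$

*In (2.1), every moment of $v_t$ is bounded uniformly in $t$ and $d$. In (3.1), it is bounded by a polynomial in the initial condition.*

*Proof.* The term $-2\kappa(A\cdot s)^2$ in $d|A|^2$ is nonpositive. Since $s$ and $\phi$ are bounded and $\lambda\ge1$,

$$d|A|^2\le(-\tfrac32|A|^2+K)\,dt+2A\cdot s\,dB.$$

Itô's formula for $e^{\nu|A|^2}$ and for $\exp(\nu|A_t|^2+\nu\int_0^t|A|^2)$ gives the two estimates.

For (2.1), write $X^\perp=X-UZ$. Then $v=\Theta^\top X^\perp$, and

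$$dv=-v\,dt+\sqrt2(\Theta-Um)^\top dW+(d\Theta)^\top X^\perp.\tag{7.1}$$

In the last term, the coefficients of $d\mathcal I$ and $dt$ are bounded by $K\eta|A||X|^2$ and $K\eta^2|A|^2|X|^3$. They have bounded moments because $\eta d\le1$. Variation of constants and the Burkholder–Davis–Gundy inequality give the claim. The same argument applies to (3.1). ∎

### 7.2. Poisson equation

Call a Borel function $\Phi(z,w;q)$ *tame* if, for every integer $k$ and every $\nu>0$, there are $\iota,K>0$ such that for $q\in\mathcal M\times[0,\iota]^2$ its derivatives in $(w,q)$ of order at most $k$ exist and are bounded by

$$K(1+|z|+|v|)^Ke^{\nu|A|^2}.\tag{7.2}$$

No regularity in $z$ is required, and identities hold for almost every $z$. Products and $(w,q)$-derivatives of tame functions are tame. The generator $\mathcal L_q$ is the sum of $\mathcal L^z=\Delta_z-z\cdot\nabla_z$ and a second-order operator in $w$ with tame coefficients.

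**Lemma 7.2.** *For small $\epsilon,\kappa$, the system (3.1) has a unique invariant law $\mu_q$. If $\Phi$ is tame, then so is $\mu_q(\Phi)$. There are tame solutions, in the sense of distributions in $z$, of*

$$-\mathcal L_q\Psi=\Phi-\mu_q(\Phi)\ \text{ with }\ \mu_q(\Psi)=0,\qquad\text{and of}\qquad(2-\mathcal L_q)\Psi'=\Phi .$$

*Proof.* **Step 1: derivatives of the flow.** We claim that for any $j\ge1$, $p\geq 2$ and $\nu>0$, if $\epsilon,\kappa\le\iota$ with $\iota$ small, then

$$\|\partial_{w_0}^jw_t\|_p\le Ke^{-t/2}e^{\nu|A_0|^2}.\tag{7.3}$$

Use the coordinates $(v,\sqrt\iota A)$. A derivative $y$ of order $j$ solves

$$dy=\big[(-\operatorname{diag}(I,\lambda I)+E)y+f\big]dt+(E'y+f')\,dB,\qquad |E|+|E'|^2\le K\sqrt\iota\,(1+|A|^2).$$

The forcing terms $f,f'$ vanish for $j=1$. For $j\ge2$ they are sums of products of at least two lower derivatives, with coefficients bounded by $K(1+|A|^2)$. By induction and Lemma 7.1, their $L^{2p}$ norms are at most $Ke^{-t}e^{\nu|A_0|^2/2}$.

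Let $\mathcal E_t=\exp\big(-K_p\sqrt\iota\int_0^t(1+|A|^2)\big)$, with $K_p$ large and independent of $\iota$. Itô's formula and Young's inequality give

$$\mathbb E\big[\mathcal E_t|y_t|^{2p}\big]\le Ke^{-3pt/2}e^{p\nu|A_0|^2}.$$

Lemma 7.1 bounds $\mathbb E\mathcal E_t^{-1}$ by $\exp\big(K_p\sqrt\iota(|A_0|^2+Kt)\big)$. For small $\iota$, the Cauchy–Schwarz inequality yields (7.3). Difference quotients obey the same estimates, so the derivatives exist in $L^p$.

**Step 2: the solution.** Let $T_t$ be the semigroup of (3.1). By (7.3), the $w$-derivatives of $T_t\Phi$ are bounded by $e^{-t/2}$ times a weight of the form (7.2). Two copies of $Z$ started at $z,z'$ can be coupled by reflection so that, for $t\ge1$, they fail to meet by time $t/2$ with probability at most $K|z-z'|e^{-t/2}$. Applying the derivative bound from time $t/2$, and using Lemma 7.1, we see that $T_t\Phi$ forgets its starting point at an exponential rate, with weights (7.2).

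Together with the moment bounds, this gives the unique invariant law and exponential convergence of $T_t\Phi$ to $\mu_q(\Phi)$. Hence

$$\Psi=S_q\Phi:=\int_0^\infty\big(T_t\Phi-\mu_q(\Phi)\big)\,dt$$

and its $w$-derivatives satisfy (7.2). We have $T_t\Psi-\Psi=-\int_0^t(T_\tau\Phi-\mu_q(\Phi))\,d\tau$. Integrate this identity against a test function of $z$ under the Gaussian law, apply Itô's formula in $w$ conditionally on $Z$, divide by $t$ and let $t\to0$. This gives the Poisson equation.

Dynkin's formula is valid for $\Psi$. Indeed, the equation shows that $\mathcal L^z\Psi$ satisfies the same bounds as $\Psi$. Smooth $\Psi$ in $z$ by the Ornstein–Uhlenbeck semigroup, which commutes with $\mathcal L^z$, and apply Itô's formula. No mixed derivative involving $z$ appears. The smoothed functions converge for almost every $z$, locally uniformly in the other variables, and $Z_t$ has a density. Dominated convergence removes the smoothing.

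**Step 3: the parameters.** Put $\Delta=\Phi_{q'}-\Phi_q+(\mathcal L_{q'}-\mathcal L_q)\Psi_q$, which involves only $w$-derivatives of $\Psi_q$. Dynkin's formula gives

$$\mu_{q'}(\Phi_{q'})-\mu_q(\Phi_q)=\mu_{q'}(\Delta),\qquad \Psi_{q'}-\Psi_q=S_{q'}\Delta-(\mu_{q'}-\mu_q)(\Psi_q).$$

The last term is handled by applying the first identity to the fixed function $\Psi_q$. These identities show first Lipschitz continuity in $q$ and then differentiability, with

$$\partial_q\mu_q(\Phi)=\mu_q\big(\partial_q\Phi+(\partial_q\mathcal L)\Psi\big),\qquad \partial_q\Psi=S_q\big(\partial_q\Phi+(\partial_q\mathcal L)\Psi\big)-\mu_q\big((\partial_q\mathcal L)S_q\Psi\big).$$

Induction gives the higher derivatives. The same argument applies to $\Psi'=\int_0^\infty e^{-2t}T_t\Phi\,dt$, without centering. ∎

### 7.3. Proof of Proposition 3.1

The regularity of $h$ and $\Sigma$ follows from Lemma 7.2. Below, $O(x)$ denotes a quantity bounded by $\Xi_tx$ with $\|\Xi_t\|_p\le K$. Only finitely many tame functions and derivatives occur. By Lemma 7.1, they are all $O(1)$ along (2.1) when $\iota$ is small.

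Let $\zeta=|X^\perp|^2-(d-r)$. Then

$$\zeta=O(\sqrt d),\qquad d\zeta=-2\zeta\,dt+2\sqrt2\,X^\perp\!\cdot dW,\qquad d\langle\zeta,v\rangle=4v\,dt.$$

A direct computation gives

$$\kappa^{-1}\Omega\Theta=X\gamma^\top-\Theta\gamma u^\top,$$

$$\kappa^{-2}\Omega^2\Theta=-|X|^2\Theta\gamma\gamma^\top+(\gamma\cdot u)(X\gamma^\top+\Theta\gamma u^\top)-|\gamma|^2Xu^\top .$$

Substituting in (2.1) and (7.1), with $d\mathcal I=\psi\,dt+dB$, we obtain

$$\begin{aligned}dm&=\eta\big[F-\tfrac12\eta\zeta\,m\gamma\gamma^\top+O(\eta)\big]dt+\eta G\,dB,\\ dv&=[-v+O(\eta)]\,dt+\sqrt2(\Theta-Um)^\top dW+\big[(\epsilon+\eta\zeta)\gamma+O(\eta)\big]d\mathcal I .\end{aligned}$$

The equation for $A$ is exactly the one in (3.1), and $(\Theta-Um)^\top(\Theta-Um)=I-m^\top m$. The process $Z$ has zero covariation with $(v,A,m,\zeta)$, so the smoothing argument of Lemma 7.2 justifies Dynkin's formula here too.

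Note that $(\eta\zeta)^2=O(\eta)$ and $|\dot\epsilon|\le\eta$. If $\Phi$ is a solution provided by Lemma 7.2, then $\Phi(Z_t,w_t;m_t,\epsilon_t,\kappa)$ therefore has

$$\text{drift }\ \mathcal L_q\Phi+\eta\zeta\,(\partial_\epsilon\mathcal L_q)\Phi+O(\eta),\qquad dB\text{-coefficient }\ \mathcal B\Phi+O(\eta\sqrt d).\tag{7.4}$$

Let $\Psi$ be as in (3.2), and put $\mathsf T=\frac12G\otimes G+\Psi\otimes F+\mathcal B\Psi\otimes G$. Solve

$$(2-\mathcal L_q)\Psi'=(\partial_\epsilon\mathcal L_q)\Psi-\tfrac12m\gamma\gamma^\top,\qquad -\mathcal L_q\Upsilon=\mathsf T-\mu_q(\mathsf T),$$

and define

$$\tilde V=V+\eta\langle\Psi,\nabla V\rangle+\eta^2\zeta\langle\Psi',\nabla V\rangle+\eta^2\,\Upsilon:\nabla^2V .$$

Then $\tilde V-V=O(\eta V_1+\eta^2V_2)$. By (7.4) and the product rule, the four terms of $\tilde V$ have the following drifts, each up to an error $O(\eta^2V_1+\eta^3\sqrt d\,V_2+\eta^3V_3+\eta^4V_4)$:

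$$\begin{aligned}&\partial_tV+\eta\langle F,\nabla V\rangle-\tfrac12\eta^2\zeta\langle m\gamma\gamma^\top,\nabla V\rangle+\tfrac12\eta^2(G\otimes G):\nabla^2V,\\ &\eta\langle h-F,\nabla V\rangle+\eta^2\zeta\langle(\partial_\epsilon\mathcal L_q)\Psi,\nabla V\rangle+\eta^2(\Psi\otimes F+\mathcal B\Psi\otimes G):\nabla^2V,\\ &\eta^2\zeta\langle(\mathcal L_q-2)\Psi',\nabla V\rangle,\\ &\eta^2\big(\mu_q(\mathsf T)-\mathsf T\big):\nabla^2V .\end{aligned}$$

The terms containing $\zeta$ cancel, and $\mu_q(\mathsf T):\nabla^2V=\frac12\Sigma:\nabla^2V$. The sum is therefore $\eta\,\mathcal AV$. Defining $\eta\,\mathsf E_t$ as the total error proves the proposition. ∎

## References

- [BBP23] A. Bietti, J. Bruna, L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.
- [BDS26] S. Bourguin, S. S. Dhama, K. Spiliopoulos. Quantitative fluctuation analysis for continuous-time stochastic gradient descent via Malliavin calculus. arXiv:2603.07149.
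- [BGJ21] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *J. Mach. Learn. Res.* 22, 2021.
- [BMOS05] N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. *J. Comput. System Sci.* 71, 2005.
- [CMM26] E. Cornacchia, D. Mikulincer, E. Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.
- [CQZ26] Z. Cai, Y. Qin, Z. Zhang. Berry–Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538.
- [DLB25] A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
- [DOR15] C. De Sa, K. Olukotun, C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. *ICML*, 2015.
- [DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.
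- [DTA+24] Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. arXiv:2402.03220.
- [EAS98] A. Edelman, T. Arias, S. Smith. The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.* 20, 1998.
- [Kel67] A. Kelley. The stable, center-stable, center, center-unstable, unstable manifolds. *J. Differential Equations* 3, 1967.
- [Kus84] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
- [LOSW24] J. D. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
- [Pem90] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.
- [PV03] E. Pardoux, A. Yu. Veretennikov. On Poisson equation and diffusion approximation 2. *Ann. Probab.* 31, 2003.
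- [Sam93] A. Samarov. Exploring regression structure using nonparametric functional estimation. *J. Amer. Statist. Assoc.* 88, 1993.
- [SaS95] D. Saad, S. Solla. On-line learning in soft committee machines. *Phys. Rev. E* 52, 1995.
- [SS17] J. Sirignano, K. Spiliopoulos. Stochastic gradient descent in continuous time. *SIAM J. Financial Math.* 8, 2017.
- [SS20] J. Sirignano, K. Spiliopoulos. Stochastic gradient descent in continuous time: a central limit theorem. *Stochastic Systems* 10, 2020.
- [ZX26] Y. Zhang, Q. Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.
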